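# On the Temperature of Smoothing Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing weights were introduced into sequential Monte Carlo (SMC) together with variational resampling. They select each particle according to the joint density of its entire trajectory. Experiments suggest that they understate posterior uncertainty, but the distribution which they sample has not been identified. In this paper, we show that it is a tempered posterior whose temperature is set by the number of particles. We consider stable log-concave state-space models in dimension $D$, with $N$ particles and multinomial, stratified or residual resampling. For horizons $(\log N)^2 \ll T \le N^{1-\varepsilon}$, we prove that the law of the output trajectory is within Kullback–Leibler divergence $\mathrm{o}(T)$ of the posterior raised to the power $4\log(N)/D$. This exponent depends on neither the model parameters nor the data. In linear-Gaussian models, the average squared Mahalanobis distance, which should equal 1, is therefore asymptotic to $D/(4\log N)$. Adding particles makes the underestimation worse.

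## 1 INTRODUCTION

Sequential Monte Carlo (SMC) methods (Gordon et al., 1993; Del Moral, 2004) normally use each observation in exactly one resampling step. Kviman et al. (2024) proposed *smoothing weights*, which reuse every past observation and transition density in every step, and combined them with *variational resampling (VR)*. This work determines the effect of that reuse.

**State-space models.** Consider a latent Markov chain on $\mathsf X = \mathbb R^D$ with initial density $M_1$ and transition densities $M_t$. Let $G_t(x_t)$ be the likelihood of the $t$th observation, which we treat as fixed. Writing $M_1(x_0,x_1) := M_1(x_1)$, set
$$v_t(x_{1:t}) := \prod_{s=1}^t M_s(x_{s-1},x_s)G_s(x_s).$$
The joint smoothing distribution is $\pi \propto v_T$. Its *tempered* version at inverse temperature $\theta>0$ is $\pi^{(\theta)} \propto v_T^{\theta}$.

**Smoothing weights.** In Algorithm 1, $v_t^n$ is the value of $v_t$ on the ancestral line of particle $n$ at time $t$, and $V_t^n := v_t^n/\sum_l v_t^l$.

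**Algorithm 1 (SMC with smoothing weights – Kviman et al. 2024).**

1. Sample $X_1^1,\dots,X_1^N$ independently from $M_1$.
2. For $t=2,\dots,T$:
   (a) draw parent indices $A_{t-1}^{1:N}$ by resampling with the weights $V_{t-1}^{1:N}$;
   (b) sample $X_t^n \sim M_t(X_{t-1}^{A_{t-1}^n},\,\cdot\,)$ independently for $n\in[N]$.
3. Choose $n$ with probability proportional to $G_T(X_T^n)$ and return its ancestral line $\hat X = \hat X_{1:T}$.

Let $\bar\pi$ be the law of $\hat X$. Equivalently, $\bar\pi$ is the expectation of the ancestor-tracing approximation of $\pi$.

Finke et al. (2026) found in simulations that the small mean-square error (MSE) reported for VR comes almost entirely from these weights, since standard resampling schemes show the same reduction. They assessed the output through
$$\mathrm{Mah} := \frac1{TD}\sum_{t=1}^T \mathbb E\big[(\hat X_t-\mu_t)^{\mathrm T}\Sigma_t^{-1}(\hat X_t-\mu_t)\big], \tag{1}$$
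where $\mu_t$ and $\Sigma_t$ are the marginal means and covariances of $\pi$. They observed values far below the correct value 1. This finding is empirical, as their theory concerns a single resampling step. It leads to our question: *if $\bar\pi$ does not approximate $\pi$, what does it approximate?*

**Contributions.**

1. We prove that $\bar\pi$ approximates $\pi^{(\theta_N)}$ in Kullback–Leibler (KL) divergence per time step (Proposition 1), where
$$\theta_N := \frac{4\log N}{D}.$$
2. We quantify how well Algorithm 1 works as an optimiser. On average, the log-density of its output falls short of the maximum by $(1+\mathrm o(1))D^2/(8\log N)$ per time step.
3. For linear-Gaussian models, we obtain the exact asymptotics of (1) and explain the reduced MSE (Corollary 1).

**Earlier work.** We know of no previous quantitative theory for smoothing weights. Standard limit theory (Del Moral, 2004) fixes $T$ and so cannot detect $\theta_N$. Godsill et al. (2001) and Míguez et al. (2013) estimate the mode of $\pi$ by searching the output of an ordinary particle filter, which is a different mechanism.

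The closest mathematics is in population genetics. Algorithm 1 is a population with multiplicative fitness whose best lineage steadily deteriorates, as in Muller's ratchet. The heuristic in Section 2.1 adapts the non-rigorous travelling-wave argument of Tsimring et al. (1996) and Rouzine et al. (2008). Schweinsberg (2017) rigorously derived the speed and shape of such a wave for rare beneficial mutations of equal effect. Heinzel (2026) proved that the diffusion version of the ratchet has a well-defined rate. These results concern mutation counts. We need the law of an entire trajectory, whose fitness increments are continuous, dependent and driven by data. One step of our proof compares the particles with a linear barrier, an idea used for rank-based selection by Bérard and Gouéré (2010).

## 2 TEMPERATURE OF THE OUTPUT

### 2.1 Motivating example

Take $D=1$, $M_t(x,\cdot)=\mathrm N(0,1)$ and $G_t(x)=\exp(-x^2/2)$. Under $\pi$, the states are independent with variance $1/2$. By the end of the algorithm, a state of age $k\ge1$ has been proposed once and selected $k$ times. With multinomial resampling, fixed $T$ and $N\to\infty$, its law therefore tends to the density proportional to $M_t^{k+1}G_t^k$, which has variance $1/(2k+1)$. The algorithm thus anneals each state, raising its inverse temperature by one per step.

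With finitely many particles, the annealing must stop. The following heuristic, which the proofs do not rely on, suggests where. Put $a:=D/2$.

1. *Speed.* At inverse temperature $\theta$, a trajectory loses $a/\theta$ of log-density per step relative to the mode. Suppose that the few best particles, and hence the whole population, deteriorate at this rate.
2. *Size.* Consider the descendants of a best particle which lower their inverse temperature from $\theta$ to $0$ by one unit per step. Their falling weight is offset by the growing volume available to them. Because the population deteriorates in the meantime, their growth rate after $j$ steps is $aj/\theta$. Their number therefore reaches about $\mathrm e^{a\theta/2}$.

Setting $\mathrm e^{a\theta/2}=N$ gives $\theta=\theta_N$. A proof must do without the steady state assumed here.

### 2.2 Tempering

**Assumption 1.** *We have $M_1=\mathrm N(0,Q_1)$ and $M_t(x,\cdot)=\mathrm N(Fx,Q)$ for $t\geq 2$, where $Q_1,Q$ are positive definite and $\|Q^{-1/2}FQ^{1/2}\|<1$. Each $g_t:=-\log G_t$ is convex and twice differentiable. For some $K<\infty$ and all $t$, we have $|\nabla g_t(0)|\le K$ and $\|\nabla^2g_t\|\le K$, and $\nabla^2 g_t$ is $K$-Lipschitz.*

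This covers linear-Gaussian observations with bounded data, and also logistic observations.

**Assumption 2.** *Given the particle system up to time $t$, the indices $A_t^1,\dots,A_t^N$ are independent, and particle $n$ has $NV_t^n$ offspring in expectation.*

This covers multinomial, stratified and residual resampling. Our main result is proved in Supplementary Appendix A. Here, $x^*$ is the mode of $\pi$.

**Proposition 1.** *Let Assumptions 1 and 2 hold and fix $\varepsilon\in(0,1)$. Let $N\to\infty$ with $T/(\log N)^2\to\infty$ and $T\le N^{1-\varepsilon}$. Then*
$$\frac1T\,\mathrm{KL}\big(\bar\pi\,\|\,\pi^{(\theta_N)}\big)\to0 \qquad\text{and}\qquad \frac1T\,\mathbb E\Big[\log\frac{\pi(x^*)}{\pi(\hat X)}\Big]\sim\frac{D^2}{8\log N}.$$
*Both statements hold uniformly over likelihoods with the same $K$, and for any rule for choosing the final particle in Step 3.*

### 2.3 Underestimation of uncertainty

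**Corollary 1.** *In the setting of Proposition 1, suppose that the observations are linear-Gaussian. Then*
$$\mathrm{Mah}\sim\frac{D}{4\log N},\qquad \sum_{t=1}^T\mathbb E|\hat X_t-\mu_t|^2\sim\frac{D}{4\log N}\sum_{t=1}^T\operatorname{tr}\Sigma_t,$$
*and $T^{-1}\mathrm{KL}(\bar\pi\|\pi)=\frac D2(\log\theta_N-1)+\mathrm o(1)$.*

*Proof.* The eigenvalues of the precision matrix of $\pi$ lie in an interval $[c,C]\subset(0,\infty)$ which does not depend on $T$ (Lemma 1a). The law $\pi^{(\theta_N)}$ is Gaussian with marginals $\mathrm N(\mu_t,\Sigma_t/\theta_N)$.

Talagrand's (1996) inequality states that $W_2^2(\nu',\nu)\le 2\,\mathrm{KL}(\nu'\|\nu)/\kappa$ if $\nu$ is Gaussian with precision at least $\kappa\mathbf I$. Hence $\hat X$ can be coupled with $X'\sim\pi^{(\theta_N)}$ so that $\mathbb E|\hat X-X'|^2=\mathrm o(T/\theta_N)$. Minkowski's inequality gives the first two claims. The third follows from Proposition 1 and the identity
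$$\log\frac{\pi^{(\theta)}(x)}{\pi(x)}=\frac{DT}2\log\theta-(\theta-1)\log\frac{\pi(x^*)}{\pi(x)}. \qquad\square$$

## 3 ILLUSTRATION

The linear-Gaussian model of Finke et al. (2026) has $D=1$ and $F=0.95$, so it satisfies Assumption 1 for bounded data. Their choice $N=1000$ gives $\theta_N\approx27.6$ and a leading-order value $\mathrm{Mah}\approx0.036$. Taking $N=10^6$ halves this. Their horizon $T=50$ is not large compared with $(\log N)^2\approx 48$, so these values are not predictions of their figures. We have not run simulations.

Corollary 1 also shows why the MSE rewards this failure. Given the data, the true trajectory $X^\dagger$ has law $\pi$ and is independent of $\hat X$. An exact posterior draw has expected squared error $2\sum_t\operatorname{tr}\Sigma_t$, whereas
$$\mathbb E|\hat X-X^\dagger|^2=\Big(1+\frac{1+\mathrm o(1)}{\theta_N}\Big)\sum_{t}\operatorname{tr}\Sigma_t .$$
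Smoothing weights therefore asymptotically halve the MSE of a sampled trajectory. At the same time, the KL error per step diverges like $\frac D2\log\log N$.

## 4 CONCLUSION

Over long horizons, smoothing weights turn SMC into an approximate sampler of the posterior at inverse temperature $4\log(N)/D$. This proves that the weights alone suffice to cause the underestimation seen by Finke et al. (2026), and it gives the size of the effect.

Our proof does not cover VR or systematic resampling, which violate Assumption 2. Nor does it cover unbounded data, backward sampling, or the three other models in their experiments. We conjecture that the same constant holds for VR and systematic resampling, because the particles which determine $\theta_N$ have many offspring and should be insensitive to rounding.

# Supplementary Materials

## A PROOFS

Lemma 1 expresses the weights through a non-decreasing *cost*. Lemmas 2 and 3 bound the sizes of families of particles from above and below. Lemma 4 bounds the cost of the output, and Lemma 5 bounds its lead over the population. An entropy inequality then identifies its law.

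**Conventions.** After a linear change of variables, $Q=\mathbf I$. Fix $\alpha\in[1/2,1)$ with $\|F\|\le\alpha$, and set
$$a:=D/2,\quad L:=\log N,\quad \Lambda:=\log L,\quad m:=\lceil L^{1/4}\rceil,\quad \eta:=\Lambda^{-3}.$$
Thus $\theta_N=2L/a$. Let $\sigma(\mathrm dw):=w^{a-1}\mathrm dw/\Gamma(a)$ on $(0,\infty)$. We always take $N$ large. Constants $c,C>0$ and all asymptotic terms depend only on $D,F,Q,Q_1,K,\varepsilon$ and, in Lemma 4, on the parameters $\lambda,\nu$ introduced there.

### A.1 Costs

Let $\phi_t:=-\log(M_tG_t)$, $h_T:=0$ and
$$h_{t-1}(x):=\min_{x'}\{\phi_t(x,x')+h_t(x')\},$$
with minimiser $p_t(x)$. Then $x_t^*=p_t(x_{t-1}^*)$, and $h_0,p_1$ are constant. Along any trajectory, define $e_t:=x_t-x_t^*$ and
$$\xi_t:=\phi_t(x_{t-1},x_t)+h_t(x_t)-h_{t-1}(x_{t-1})\ge0,\qquad U_t:=\sum_{s\le t}\xi_s,$$
$$\psi_t:=h_t(x_t)-h_t(x_t^*),\qquad R_t:=\sum_{s\le t}\alpha^{t-s}\xi_s,\qquad \zeta_t:=\sqrt{R_t}+R_t .$$
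All of these are zero for $t\le0$. We call $U_t$ the *cost*. By the Cauchy–Schwarz inequality,
$$\sum_{j=s+1}^t\zeta_j\le C\big(\sqrt{(t-s)W}+W\big),\qquad\text{where } W:=R_s+U_t-U_s. \tag{2}$$

**Lemma 1.**

(a) *$v_t\propto\exp(-U_t+\psi_t)$, $U_T=\log(\pi(x^*)/\pi)$ and $c\mathbf I\preceq\nabla^2U_T\preceq C\mathbf I$.*

(b) *$|x_t^*|\le C$, $|e_t|^2\le CR_t$ and $\xi_t\le C(|e_{t-1}|^2+|e_t|^2)$. With $M_t^*:=M_t(x_{t-1}^*,x_t^*)$, both $\psi_t$ and $\log(M_t(x_{t-1},x_t)/M_t^*)$ are $\mathrm O(\zeta_t)$.*

(c) *There are numbers $c_t\in[c,C]$ such that, for each $x_{1:t-1}$, the image of Lebesgue measure under $x_t\mapsto\xi_t$ is $c_t\,\mathrm e^{\mathrm O(\zeta_t)}\sigma(\mathrm d\xi_t)$.*

(d) *There is a constant $\delta\in(0,1/2]$ such that*
$$U_t-\psi_t\ge(1-\delta)U_{t-2m}+\delta U_t-C(1+\alpha^mR_{t-2m}).$$

*Proof.* (a) Let $\phi_j^*:=\phi_j(x_{j-1}^*,x_j^*)$. Telescoping gives $U_t-\psi_t=\sum_{j\le t}(\phi_j-\phi_j^*)$. The Hessian bounds follow from Assumption 1 and $\sum_j|e_j-Fe_{j-1}|^2\ge(1-\alpha)^2\sum_j|e_j|^2$.

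(b) For $t\ge2$, $p_t(x)$ is the proximal point of $k_t:=g_t+h_t$ at $Fx$. By backward induction, $h_{t-1}$ is convex, $p_t$ is $\alpha$-Lipschitz, $|p_t(0)|\le|\nabla k_t(0)|$, and
$$\nabla h_{t-1}(x)=F^{\mathrm T}(Fx-p_t(x)),\qquad \nabla^2h_{t-1}(x)=F^{\mathrm T}\big[\mathbf I-(\mathbf I+\nabla^2k_t(p_t(x)))^{-1}\big]F .$$
Hence $\|\nabla^2h_t\|\le1$. Both $|\nabla h_t(0)|$ and the Lipschitz constant of $\nabla^2h_t$ satisfy a recursion of the form $b_{t-1}\le\alpha(K+b_t)$, so they are bounded. Thus $|x_t^*|\le C$.

The Hessian of $x_t\mapsto\xi_t$ does not depend on $x_{t-1}$, lies between $c\mathbf I$ and $C\mathbf I$, and is $C$-Lipschitz. So $\xi_t$ is within constant factors of $|x_t-p_t(x_{t-1})|^2$, and $|e_t|\le\alpha|e_{t-1}|+C\sqrt{\xi_t}$. The remaining claims follow, using $R_{t-1}\le R_t/\alpha$.

(c) Let $S$ be this Hessian at $x_t^*$, and write $x_t=p_t(x_{t-1})+\varrho\omega$ with $|\omega|=1$. The segment from $p_t(x_{t-1})$ to $x_t$ lies within $C\sqrt{R_t}$ of $x_t^*$. On it, the Hessian lies between $\mathrm e^{-C\zeta_t}S$ and $\mathrm e^{C\zeta_t}S$. Therefore
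$$\xi_t=\tfrac12\varrho^2\,\omega^{\mathrm T}S\omega\;\mathrm e^{\mathrm O(\zeta_t)},\qquad \partial_\varrho\xi_t=\varrho\,\omega^{\mathrm T}S\omega\;\mathrm e^{\mathrm O(\zeta_t)}.$$
The image density $\int\varrho^{D-1}(\partial_\varrho\xi_t)^{-1}\mathrm d\omega$ is thus $\mathrm e^{\mathrm O(\zeta_t)}$ times its value in the quadratic case. This gives (c) with $c_t=(2\pi)^a(\det S)^{-1/2}$.

(d) Convexity of $g_j$ and optimality of $x^*$ give
$$\phi_j-\phi_j^*\ge\nabla h_{j-1}(x_{j-1}^*)\cdot e_{j-1}-\nabla h_j(x_j^*)\cdot e_j+c|e_j-Fe_{j-1}|^2 .$$
The linear terms telescope, so the sum over $s<j\le t$ is at least $c\sum_{j=s+1}^t|e_j|^2-C(1+|e_s|^2)$. By (b), for some $\delta\in(0,1/2]$,
$$U_t-\psi_t\ge(1-2\delta)U_s+2\delta U_t-C(1+R_s).$$
Average this over $t-m<s\le t$. We have $U_s\ge U_{t-2m}$, and the average of $R_s$ is at most $\alpha^mR_{t-2m}+C(U_t-U_{t-2m})/m$. Since $m\to\infty$, (d) follows. □

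### A.2 Sizes of families

Add $N$ dummy particles at time $0$, each with exactly one child and $V_0^n:=1/N$. Let $(\mathcal F_t)$ be the filtration of the particle system. A superscript $n$ refers to the ancestral line of particle $n$. The minimal cost $u_t:=\min_nU_t^n$ is non-decreasing in $t$, with $u_t=0$ for $t\le0$.

For $0\le t<T$, define the $\mathcal F_t$-measurable variable
$$B_t:=-\log\Big(\frac1N\sum_n\mathrm e^{-U_t^n+\psi_t^n}\Big)+\log(c_{t+1}M_{t+1}^*),$$
whose last term is $\mathrm O(1)$. Given $\mathcal F_t$, the children of particle $n$ have mean measure
$$NV_t^nM_{t+1}(X_t^n,x_{t+1})\,\mathrm dx_{t+1}=\exp\big(B_t-U_t^n+\mathrm O(\zeta_{t+1})\big)\,\frac{\mathrm dx_{t+1}}{c_{t+1}}. \tag{3}$$
By Lemma 1c, their cost increments have mean measure $\exp(B_t-U_t^n+\mathrm O(\zeta_{t+1}))\,\sigma(\mathrm d\xi_{t+1})$.

Let $\bar R:=\max_{n,t}R_t^n$. Since $\|F\|<1$, Lemma 1b shows that $\bar R\le C(1+Z^2)$, where $Z$ is the largest norm among the at most $N^2$ Gaussian innovations. Hence $\mathbb E[\bar R^2]\le CL^2$. For a large constant $C_*$, the event $\mathcal G:=\{\bar R\le C_*L\}$ has probability at least $1-N^{-2}$. We also have the crude bounds
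$$|B_t-u_t|\le C(L+\bar R),\qquad U_t^n\le T\bar R. \tag{4}$$

**Lemma 2.** *Fix $0\le s<t\le T$ and a particle at time $s$. Let $q$ be an $\mathcal F_s$-measurable sub-probability density on $\mathsf X^{t-s}$, and let $f$ be a probability density with respect to $\sigma^{\otimes(t-s)}$. Summing over the time-$t$ descendants of the particle,*
$$\mathbb E\Big[\sum q(x_{s+1:t})\prod_{j=s}^{t-1}c_{j+1}\mathrm e^{U_j-B_j-C\zeta_{j+1}}\,\Big|\,\mathcal F_s\Big]\le1,$$
$$\mathbb E\Big[\sum f(\xi_{s+1:t})\prod_{j=s}^{t-1}\mathrm e^{U_j-B_j-C\zeta_{j+1}}\,\Big|\,\mathcal F_s\Big]\le1. \tag{5}$$

*Proof.* Conditioning successively on $\mathcal F_{t-1},\dots,\mathcal F_s$ shows that $\sum q/\prod_j(NV_jM_{j+1})$ has conditional expectation $\int q\le1$. The first bound follows from (3). By Lemma 1c,
$$\int f(\xi_{s+1:t})\prod_{j=s+1}^t\frac{\mathrm e^{-C\zeta_j}}{c_j}\,\mathrm dx_{s+1:t}\le1. \tag{6}$$
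Taking this integrand as $q$ gives the second bound. □

**Lemma 3.** *There is a constant $C_0$ with the following property. Fix $0\le s<s'\le T$, numbers $R,H_*\ge0$, and numbers $\theta_s,\dots,\theta_{s'-1}\ge L^{3/4}$ with $0\le\theta_j-\theta_{j+1}\le1$. Let $z\in\mathbb R$ and $\mathcal I\subseteq[N]$ be $\mathcal F_s$-measurable, with $U_s^n\le z$ and $R_s^n\le R$ for $n\in\mathcal I$. Define*
$$z_t:=z+\sum_{j=s}^{t-1}\frac a{\theta_j},\qquad H_t:=\log|\mathcal I|-C_0R+\sum_{j=s}^{t-1}(B_j-z_j-a\log\theta_j+a-\eta).$$
*Outside an event of probability at most $(s'-s)\exp(-\mathrm e^{H_*}L^{1/9})$, the following holds for all $s<t\le s'$: if $H_{s+1},\dots,H_t\ge H_*$, then at least $\mathrm e^{H_t}$ particles have $U_t\le z_t+1$.*

*Proof.* Starting at $s$, cut time into pieces of $m$ steps. Give the first piece the cost budget $\Delta:=L^{-1/4}$. Give a later piece beginning at time $j$ the budget $\Delta:=am/\theta_j\le CL^{-1/2}$. The *family* consists of the descendants of $\mathcal I$ which have exceeded no budget. Since $(\theta_j)$ is non-increasing, its members satisfy
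$$U_t\le z_t+CL^{-1/4},\qquad R_t\le\alpha^{t-s}R+CL^{-1/4}.$$

A member which has spent $w$ during the first $i$ steps of the current piece receives the score $(1-w/\Delta)^{a(m-i)}\in[0,1]$. The score equals 1 at both ends of a piece. Let $Z_t$ be the total score, so that $Z_s=|\mathcal I|$. By the beta integral, integrating a child's score against $\sigma$ gives the parent's score multiplied by
$$\kappa_t:=\Delta^a\,\frac{\Gamma(a(m-i-1)+1)}{\Gamma(a(m-i)+1)}\ge c\,(\Delta/m)^a .$$
Therefore (3) gives $\mathbb E[Z_{t+1}|\mathcal F_t]\ge\rho_tZ_t$, where
$$\log\rho_t:=\log\kappa_t+B_t-z_t-C\alpha^{(t-s)/2}(1+R)-CL^{-1/8}.$$

Now compare $\log\kappa_j$ with $a-a\log\theta_j$.

- At each step of the first piece, it is larger by at least $a\Lambda/4-C\ge\Lambda/8-C$.
- Over a complete later piece, $\prod\kappa_j=\Delta^{am}/\Gamma(am+1)$. By Stirling's formula, the total shortfall is at most $C\log m+Cm^2L^{-3/4}\le m\eta/4$.
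- Over an incomplete later piece, the total shortfall is at most $Cm$.

Set $\tilde Z_t:=|\mathcal I|\prod_{j=s}^{t-1}(1-\eta/4)\rho_j$. For a suitable $C_0$, these comparisons give $\tilde Z_t\ge cL^{1/8}\mathrm e^{H_t}\geq \mathrm e^{H_t}$ for all $t>s$.

By Assumption 2, $Z_{t+1}$ is conditionally a sum of independent $[0,1]$-valued variables. On the $\mathcal F_t$-measurable event $\{Z_t\ge\tilde Z_t,\ H_{t+1}\ge H_*\}$, Chernoff's bound gives
$$\mathbb P(Z_{t+1}<\tilde Z_{t+1}\,|\,\mathcal F_t)\le\exp(-\eta^2\tilde Z_{t+1}/32)\le\exp(-\mathrm e^{H_*}L^{1/9}).$$
A union bound over $t$ finishes the proof. □

### A.3 Cost of the output

**Lemma 4.** *The cost $\hat U_T$ of $\hat X$ satisfies $\mathbb E[\hat U_T]\le(1+\mathrm o(1))\,aT/\theta_N$.*

*Proof.* Let $\ell:=\lceil L\Lambda^2\rceil$. Call a time $s<T$ *regular* if $B_s\le u_{s-2m}+(a+3)\Lambda$. Time $0$ is regular.

*Step 1: small $B_t$ implies many cheap particles.* Fix $s$ and write $u^\circ:=u_{s-2m}$. On $\mathcal G$, the definition of $R_t$ and Lemma 1d show that every particle at a time $t\ge s$ satisfies
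$$R_t\le U_t-u^\circ+1,\qquad U_t-\psi_t\ge u^\circ+\delta(U_t-u^\circ)-C. \tag{7}$$
In particular, $B_t\ge u^\circ-C$. If $B_t\le u^\circ+x$ for some $x\ge1$, then $\sum_n\mathrm e^{-\delta(U_t^n-u^\circ)}\ge N\mathrm e^{-x-C}$, and each summand is at most 1. Hence, for some constant $C_1$,
$$\#\{n:U_t^n\le u^\circ+C_1x\}\ge N\mathrm e^{-C_1x}. \tag{8}$$

*Step 2: a barrier.* Fix $\lambda,\nu>0$ with $\lambda+\nu<1$, and let $\theta:=\lfloor\lambda\theta_N\rfloor$. On the block $s\le t\le(s+\ell)\wedge T$, define
$$\gamma_t:=u^\circ+C_1(a+3)\Lambda+a(t-s)/\theta\le u^\circ+C\Lambda^2 .$$
We claim that
$$\mathbb P\big(\mathcal G,\ s\text{ is regular},\ u_t>\gamma_t+1\text{ for some }t\text{ in the block}\big)\le N^{-\nu+\mathrm o(1)}. \tag{9}$$

Work on $\mathcal G$ with $s$ regular, and put $n_t:=\#\{n:U_t^n\le\gamma_t\}$,
$$J_t:=\sum_{j=s}^{t-1}(B_j-\gamma_j-a\log\theta+a),\qquad \bar H_t:=\max_{s\le i\le t}(\log n_i+J_t-J_i).$$
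By (8), $\log n_s\ge L-\mathrm o(L)$. Let $\mathcal A_s:=[N]$. For $i>s$, let $\mathcal A_i$ be the set counted by $n_i$.

For each pair $i<t$ in the block, apply (5) to the particles in $\mathcal A_i$ with
$$f:=\prod_{j=i+1}^t\vartheta_j^a\mathrm e^{-\vartheta_j\xi_j},\qquad \vartheta_{i+1}:=1,\qquad \vartheta_j:=\theta\wedge(t-j+1)\quad(j\ge i+2).$$
By Markov's inequality, outside an event of probability at most $\ell^2N^{-\nu}$, the sum over the descendants of $\mathcal A_i$ is at most $N^\nu|\mathcal A_i|$ for every pair.

Suppose that $J_{t+1}<J_t$. Then $B_t\le u^\circ+C\Lambda^2$. By (8), at least $N\mathrm e^{-\mathrm o(L)}$ particles have $U_t\le u^\circ+C\Lambda^2$. Classify them by the last time $i\le t$ at which their ancestor belongs to $\mathcal A_i$.

Consider a particle in a class $i<t$, and let $d_j:=U_j-\gamma_j$. Then $|d_j|\le C\Lambda^2$ for $i\le j\le t$, and $d_j>0$ for $j>i$. With $\vartheta_{t+1}:=0$, we have $\vartheta_j-\vartheta_{j+1}\le1$. Summation by parts gives
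$$\sum_{j=i+1}^t\vartheta_j\Big(\xi_j-\frac a\theta\Big)=-d_i+\sum_{j=i+1}^t(\vartheta_j-\vartheta_{j+1})d_j\le\sum_{j=i}^{t-1}d_j+C\Lambda^2 .$$
Also, $\sum_{j=i+1}^t\zeta_j=\mathrm o(L)$ by (2) and (7). The logarithm of this particle's summand in (5) is thus at least
$$-(J_t-J_i)+a\sum_{j=i+1}^t\Big(\log\frac{\vartheta_j}\theta+1-\frac{\vartheta_j}\theta\Big)-\mathrm o(L)\ge-(J_t-J_i)-\frac{a\theta}2-\mathrm o(L).$$
Here we used that the bracketed terms are non-positive, and that $\theta!\geq(\theta/\mathrm e)^\theta$ implies $\sum_{k=1}^\theta(\log(k/\theta)+1-k/\theta)\ge-(\theta+1)/2$.

Since $a\theta/2\le\lambda L$, each class has at most $\exp(\bar H_t+(\lambda+\nu)L+\mathrm o(L))$ members. This also holds for the class $i=t$. There are at most $\ell+1$ classes, so
$$\bar H_t\ge(1-\lambda-\nu)L-\mathrm o(L). \tag{10}$$
We have shown (10) for $t=s$ and whenever $J_{t+1}<J_t$. It extends to the whole block, because $\bar H_{t+1}-\bar H_t\ge J_{t+1}-J_t\ge-C\Lambda^2$.

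Now apply Lemma 3 from every time $i$ in the block to its end, with $z=\gamma_i$, $R=C\Lambda^2$, $\theta_j\equiv\theta$ and $H_*=\Lambda$. Let $\mathcal I$ contain all particles which meet the lemma's conditions. By (7), $|\mathcal I|=n_i$. The exceptional events have total probability at most $\ell^2\exp(-L^{10/9})$.

Given $t$, choose $i$ attaining the maximum in $\bar H_t$. If $i=t$, then $n_t\ge1$ by (10). Otherwise, $i$ also attains the maximum in $\bar H_j$ for every $i<j\le t$. As $\ell\eta=\mathrm o(L)$, we get $H_j=\bar H_j-\mathrm o(L)\ge\Lambda$ for these $j$, so Lemma 3 applies. In both cases $u_t\le\gamma_t+1$, which proves (9).

*Step 3: regular times recur.* Use (9) for all $s$ with $\lambda=\varepsilon/4$ and $\nu=1-\varepsilon/2$. Outside an event of probability $N^{-\varepsilon/2+\mathrm o(1)}$, the event $\mathcal G$ holds and $u$ rises by at most $C\Lambda^2$ on every block which begins at a regular time.

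Let $s$ be regular with $s+\ell\le T$. By the pigeonhole principle, $[s+\ell/2,s+\ell]$ contains a window $[j-2m,j+\lceil L\rceil]$ on which $u$ rises by at most a constant $C'$. By (7), a cheapest particle at time $j$ has $R_j\le C'+1$. Apply Lemma 3 to this particle for $\lceil L\rceil$ steps, with $z=u_j$, $R=C'+1$, all inverse temperatures equal to $L$, and $H_*=\Lambda$. Excluding the exceptional events for all possible $j$ costs probability at most $T\lceil L\rceil\exp(-L^{10/9})$.

If no time in $[j,j+\lceil L\rceil)$ were regular, then $B_t\ge u_j-C'+(a+3)\Lambda$ throughout this interval. This would give $H_t\ge2\Lambda(t-j)$ for $j<t\le j+\lceil L\rceil$, and hence more than $N$ particles, which is impossible.

Thus, with probability at least $1-N^{-\varepsilon/3}$, the interval $[0,T]$ splits into at most $2T/\ell+1$ intervals, each of length at most $\ell$ and beginning at a regular time. On each of them, $u$ rises by at most $C\Lambda^2$.

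*Step 4: summation.* Use (9) again, with any $\lambda\in(0,1)$ and $\nu=(1-\lambda)/2$. On an interval from Step 3 of length $k$, $u$ rises by at most $ak/\lfloor\lambda\theta_N\rfloor+C\Lambda$, unless the event in (9) occurs at its starting time. The expected number of such times is at most $TN^{-\nu+\mathrm o(1)}$. On the exceptional event of Step 3, use (4) and the Cauchy–Schwarz inequality. This yields
$$\mathbb E[u_T]\le\frac{aT}{\lfloor\lambda\theta_N\rfloor}+C\Lambda\Big(\frac T\ell+1\Big)+TN^{-c}=\frac{aT}{\lambda\theta_N}+\mathrm o(T/L).$$

Finally, on $\mathcal G$ and for a large $C$, any particle with $U_{T-1}^n>u_{T-1}+CL$ has $NV_{T-1}^n\le N^{-3}$. The probability that some particle with such a small weight has a child is at most $N^{-2}$. Using (4) on the exceptional events, we obtain $\mathbb E[\hat U_T]\le\mathbb E[u_T]+CL$. Since $L=\mathrm o(T/L)$, letting $\lambda\uparrow1$ proves the lemma. □

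### A.4 Lead of the output

From now on, $U_t$, $R_t$, $\xi_t$ and $\zeta_t$ refer to $\hat X$. Let $I:=\lfloor T/m\rfloor$. For $i\in[I]$, let $\Xi_i:=U_{im}-U_{(i-1)m}$ and $w_i:=\theta_N\Xi_i/(am)$, which are almost surely positive. Define
$$\mathcal S:=\sum_{t=0}^{T-1}(B_t-U_t),\qquad \mathcal K:=-am\sum_{i=1}^I\log w_i .$$

**Lemma 5.** *There is a random variable $\mathcal E\ge0$ with $\mathbb E[\mathcal E]=\mathrm o(T)$ such that*
$$\mathcal S\le aT(\log\theta_N-1)+\tfrac12\mathcal K+\mathcal E .$$

*Proof.* By (4), $\mathcal S\le CT(L+\bar R)$ and $\mathcal K\ge-\theta_NT\bar R$. Outside $\mathcal G$, we may therefore take $\mathcal E:=CTL(1+\bar R)$, which contributes $\mathrm o(T)$ to the expectation. The pathwise estimates below are made on $\mathcal G$.

*Step 1: seeds.* For every time $s$ and all integers $0\le i\le L^3$ and $L^{3/4}\le k\le L^2$, apply Lemma 3 as follows. Take $H_*=0$ and $R=i/L$. Let $\mathcal I$ consist of one cheapest particle among those with $R_s^n\le i/L$, and let $z$ be its cost. If there is no such particle, take $\mathcal I=\emptyset$ and $z=0$. Take $\theta_j=k-(j-s)$ for as long as $\theta_j\ge L^{3/4}$ and $j<T$. Comparing the harmonic sum with an integral gives
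$$z_j+a\log\theta_j\le z+a\log k. \tag{11}$$

Call $s$ *bad* if one of these applications has its exceptional event occur, or if $s>T-25L$. The expected number of bad times is at most $CL+CTL^7\exp(-L^{1/9})$. Put
$$B_t':=B_t-C_0R_t-2\eta-C_2L\,\mathbb I\{t\text{ is bad}\}.$$
By (4), we can choose $C_2$ so that $B_t'\le U_t-a$ at bad times. By Lemma 4 and $L^2=\mathrm o(T)$,
$$\mathbb E\sum_{t}(B_t-B_t')=\mathrm o(T). \tag{12}$$

*Step 2: no family can exceed $N$ particles.* Let $\beta_0\le\dots\le\beta_{T-1}$ be the slopes of the greatest convex minorant of $t\mapsto\sum_{j<t}B_j'$ on $\{0,\dots,T\}$. Then $\sum_t\beta_t=\sum_tB_t'$. For $\beta\le\beta_{T-1}$, define
$$s(\beta):=\min\{t:\beta_t\ge\beta\},\qquad \tau(\beta):=\exp\big(1+(\beta-U_{s(\beta)})/a\big).$$
The minorant touches the partial sums at $s:=s(\beta)$. Hence, for $s<t\le T$,
$$\sum_{j=s}^{t-1}(B_j'-\beta)\ge\sum_{j=s}^{t-1}(\beta_j-\beta)=\int_\beta^{\beta_{T-1}}(t-s(\beta'))_+\,\mathrm d\beta'\ge0. \tag{13}$$

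Suppose that $\tau(\beta)>1$. Then $B_s'\ge\beta>U_s-a$, so $s$ is not bad. The seed with $i=\lceil LR_s\rceil$ exists and has cost $z\le U_s$. Moreover, $C_0i/L\le C_0R_s+\eta$. For integers $L^{3/4}\le k\le\tau(\beta)\wedge L^2$, inequalities (11) and (13) give
$$H_t\ge\sum_{j=s}^{t-1}(B_j'-\beta)+a(t-s)\log\frac{\tau(\beta)}k\ge0 .$$
There are only $N$ particles, so Lemma 3 forces $H_t\le L$. Thus, for $s<t\le(s+k-L^{3/4})\wedge T$,
$$\int_\beta^{\beta_{T-1}}(t-s(\beta'))_+\,\mathrm d\beta'+a(t-s)\log\frac{\tau(\beta)}k\le L. \tag{14}$$

If $\tau(\beta)\ge\lceil2L\rceil$, then taking $k=\lceil2L\rceil$ and $t=s+\lceil L\rceil$ gives $\tau(\beta)\le\lceil2L\rceil\mathrm e^{1/a}$. So in all cases
$$\tau(\beta)\le25L,\qquad \beta_t-U_t\le a\log(25L)-a, \tag{15}$$
where the second bound uses $s(\beta_t)\le t$. In particular, $s(\beta)+\tau(\beta)\le T$ whenever $\tau(\beta)>1$.

*Step 3: integration over levels.* For $t\le T$, let
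$$\mathcal B_t:=\{\beta\le\beta_{T-1}:\ s(\beta)<t\le s(\beta)+\tau(\beta)-L^{3/4}-1\}.$$
For $\beta\in\mathcal B_t$, apply (14) with $k=\lfloor\tau(\beta)\rfloor$. Letting $\beta$ approach $\inf\mathcal B_t$ within $\mathcal B_t$ gives $\int_{\mathcal B_t}(t-s(\beta))\,\mathrm d\beta\le L$. Summing over $t$,
$$\int_{-\infty}^{\beta_{T-1}}\big(\tau(\beta)-2L^{3/4}\big)_+^2\,\mathrm d\beta\le2LT. \tag{16}$$

Let $\varphi(x):=(\mathrm e^{1+x/a}-2L^{3/4})_+^2$, $\Phi(x):=\int_{-\infty}^x\varphi$ and $\beta_{-1}:=-\infty$. The left-hand side of (16) equals
$$\sum_{t=0}^{T-1}\big[\Phi(\beta_t-U_t)-\Phi(\beta_{t-1}-U_t)\big]\ge\sum_{t=0}^{T-1}\big[\Phi(\beta_t-U_t)-\Phi(\beta_t-U_{t+1})\big]=\sum_{t=0}^{T-1}\int_{U_t}^{U_{t+1}}\varphi(\beta_t-x)\,\mathrm dx .$$
By monotonicity, this is at least $\sum_i\Xi_i(\tau_i-2L^{3/4})_+^2$, where
$$\tau_i:=\exp\big(1+(\beta_{(i-1)m}-U_{im})/a\big)\le25L .$$
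Expanding the square and dividing by $\theta_N=2L/a$ yields
$$am\sum_{i=1}^Iw_i\,(\tau_i/\theta_N)^2\le aT+CL^{3/4}U_T. \tag{17}$$

*Step 4: the bound on $\mathcal S$.* Both $\beta_t$ and $U_t$ are non-decreasing. Also, $\beta_0\ge\min_tB_t'\ge-CL$ by (4), and $\beta_{T-1}\le U_T+C\Lambda$ by (15). Group the times into pieces of length $m$, and use (15) for the remainder. This gives
$$\sum_t(B_t'-U_t)=\sum_t(\beta_t-U_t)\le am\sum_{i=1}^I(\log\tau_i-1)+Cm(U_T+L).$$
The inequality $\log x\le x-1$ gives
$$\log(\tau_i/\theta_N)\le\tfrac12\big(w_i(\tau_i/\theta_N)^2-1\big)-\tfrac12\log w_i .$$
Combining these two bounds with (17),
$$\sum_t(B_t'-U_t)\le aT(\log\theta_N-1)+\tfrac12\mathcal K+CL^{3/4}U_T+CmL .$$
By Lemma 4, the last two terms have expectation $\mathrm o(T)$. Together with (12), this proves the lemma. □

### A.5 Law of the output

*Proof (of Proposition 1).* Write $\theta:=\theta_N$ and
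$$\mathcal D:=\mathbb E[\mathcal S]-aT(\log\theta-1),$$
which is finite by (4). By (2) and Lemma 4, $\mathbb E\sum_t\zeta_t=\mathrm o(T)$.

Sum Lemma 2 over the $N$ particles at time $0$, keep only the summand belonging to $\hat X$, and apply Jensen's inequality. Since $L=\mathrm o(T)$, we obtain, uniformly in the densities $q$ and $f$,
$$\mathbb E[\log q(\hat X)]+\sum_t\log c_t\le\mathbb E[\mathcal S]+\mathrm o(T),\qquad \mathbb E[\log f(\xi_{1:T})]\le\mathbb E[\mathcal S]+\mathrm o(T). \tag{18}$$

We first show that $\mathcal D\le\mathrm o(T)$. Under $\sigma^{\otimes m}$, the sum of the coordinates has image measure $x^{am-1}\mathrm dx/\Gamma(am)$. Hence
$$f:=\mathrm e^{-U_T}\prod_{i=1}^I\Gamma(am)\,\Xi_i^{1-am}$$
is a probability density with respect to $\sigma^{\otimes T}$. Since $\log\Gamma(x)\ge(x-1)\log x-x$ and $(I+m)\Lambda=\mathrm o(T)$,
$$\log f\ge aT(\log\theta-1)+\Big(1-\frac1{am}\Big)\mathcal K-U_T-\mathrm o(T).$$
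The variable $\mathcal K\ge-\theta U_T$ has an integrable negative part. By (18), it is therefore integrable, and
$$\Big(1-\frac1{am}\Big)\mathbb E[\mathcal K]\le\mathcal D+\mathrm o(T).$$
On the other hand, Lemma 5 gives $\mathcal D\le\frac12\mathbb E[\mathcal K]+\mathrm o(T)$. As $m\to\infty$, these two inequalities imply $\mathcal D\le\mathrm o(T)$.

Next, we bound $\mathcal Z:=\int\mathrm e^{-\theta U_T}\mathrm dx_{1:T}$, the normalising constant of $\pi^{(\theta)}$. Use (6) with $f=\prod_t\vartheta^a\mathrm e^{-\vartheta\xi_t}$ and $\vartheta:=\theta-\sqrt\theta$. By (2), the error term $C\sum_t\zeta_t$ there is at most $\sqrt\theta\,U_T+C'T/\sqrt\theta$ along every trajectory. Hence
$$\log\mathcal Z\le\sum_t\log c_t-aT\log\theta+\mathrm o(T).$$

Finally, $NV_t^n\le N$, so $\bar\pi$ is dominated by $N^T$ times the prior and has a density. Taking this density as $q$ in (18),
$$0\le\mathrm{KL}(\bar\pi\|\pi^{(\theta)})=\mathbb E[\log\bar\pi(\hat X)]+\theta\,\mathbb E[U_T]+\log\mathcal Z\le\mathcal D+\big(\theta\,\mathbb E[U_T]-aT\big)+\mathrm o(T).$$
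We have shown that $\mathcal D\le\mathrm o(T)$, and the bracket is at most $\mathrm o(T)$ by Lemma 4. This proves the first claim. The same display gives $\theta\,\mathbb E[U_T]\ge aT-\mathrm o(T)$, so that
$$\frac{\mathbb E[U_T]}T\sim\frac a{\theta_N}=\frac{D^2}{8\log N}.$$
By Lemma 1a, this is the second claim. No estimate used the rule for choosing the final particle, and all constants depend on the likelihoods only through $K$. □
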